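# Learning a Deep Kernel on Arbitrary Candidate Pools: Polynomial Query Complexity for Linear Encoders and Random Matérn Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization with a deep kernel whose encoder must be learned from the queries. The objective is $f=h\circ q$ on an arbitrary pool of $N$ candidates. The encoder $q$ is unknown and maps into a latent space of fixed dimension. The head $h$ is a Matérn Gaussian process sample, independent of the pool and the encoder.

For bounded linear encoders on the unit ball of $\mathbb R^D$, we estimate $f$ to accuracy $\epsilon$ on the whole pool, with probability $1-\delta$, from $\mathrm{poly}(D,1/\epsilon,1/\delta)$ noisy queries. The bound is independent of the size and geometry of the pool. It extends to finite classes of nonlinear encoders with small log-cardinality and small eluder-type dimension. For linear encoders and Matérn smoothness above 2, a quadratic model refitted on the region of interest then achieves regret $\mathrm{poly}(D,1/\delta)+O(D\sqrt{T\log(NT/\delta)})$ with probability $1-\delta$.

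The randomness of the head is essential. A fixed head of unit RKHS norm can force exponentially many queries, yet an inverse-polynomial random perturbation makes every such head polynomially learnable. Our guarantees count queries and assume exact likelihood maximization.

## 1 Introduction

In protein and materials design, Bayesian optimization (BO) often searches a fixed pool of high-dimensional candidates. A common surrogate is a deep kernel (Wilson et al., 2016): an encoder maps candidates to a small latent space, and a Gaussian process (GP) head acts on that space. The BALLET framework of Zhang et al. (2023) uses such a model to select a region of interest (ROI) and then fits a second model inside it.

The analysis of BALLET assumes that the objective is a sample from the GP in use at each round. It therefore leaves out the cost of learning the encoder, a gap that Zhang et al. list among their limitations. This cost decides whether deep kernels can escape the curse of dimensionality. Ignoring the latent structure gives bounds exponential in the ambient dimension $D$, and so does testing the encoders one by one. Methods that estimate the latent subspace directly need finite differences, a favorable distribution of candidates, or a head of known shape. An arbitrary pool with a GP head offers none of these.

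We learn the encoder from *collisions*, meaning pairs of candidates with nearly equal latent codes. Each collision constrains the encoder, and few constraints suffice. The difficulty is that equal objective values do not imply equal codes. Moreover, an adaptive learner may drift toward the very points where the head takes equal values by accident.

**Our contribution.** We introduce DUET, an algorithm that finds true collisions despite this drift. For fixed latent dimension and Matérn smoothness $\nu$, we prove three results.

- With a random head, DUET learns the objective uniformly on any pool. Its query count is polynomial in the log-cardinality and the collision dimension of the encoder class (Theorem 1). For bounded linear encoders, the count is polynomial in $D$ (Corollary 1).
- For linear encoders and $\nu>2$, refitting on the ROI gives high-probability $\sqrt T$ regret after a polynomial burn-in (Theorem 2).
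- The query complexity can be exponential if either the random head or the dimension condition is dropped (Proposition 2).

To our knowledge, these are the first guarantees polynomial in $D$ for an unknown encoder and a nonparametric head without shape constraints on arbitrary pools.

## 2 Related Work

**High-dimensional Bayesian optimization.** Random embeddings (Wang et al., 2016) query points on a subspace that a discrete pool need not meet. Djolonga et al. (2013) recover the latent subspace from finite differences, under a conditioning assumption on the gradients.

**Optimization with an unknown kernel.** Ziomek et al. (2025) eliminate candidate priors and pay a power of their number. That number is exponential in $D$ for a net of linear encoders. Augustinsson and Bridges (2026) analyze data-dependent switching within a finite library of input warps. Our bound is polynomial in the *logarithm* of the library size, provided the collision dimension is small. That dimension adapts the eluder dimension of Russo and Van Roy (2013) to pairs.

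**Index-model bandits.** Polynomial regret is known for convex ridge functions (Lattimore, 2021; Li, 2026). Dey et al. (2026) and Liu et al. (2026) allow non-monotone links with randomly drawn candidates. For worst-case links, a single ReLU already gives an exponential lower bound (Dong et al., 2021). Our treatment of perturbed heads is a smoothed analysis in the sense of Spielman and Teng (2004).

**Partition-based optimization.** Our ROI filter is that of Gotovos et al. (2013) and Zhang et al. (2023). The local stage is the misspecified elimination method of Lattimore et al. (2020). Quadratic growth of GP samples near their maximum was exploited by de Freitas et al. (2012), Scarlett (2018) and Iwazaki (2025). Lemma 4 gives a substitute for arbitrary pools, by perturbing with an independent copy in the spirit of Ding et al. (2015).

## 3 Bayesian Optimization with Latent Collisions

Let $\mathbf X$ be a pool of $N$ candidates. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. Write $f^*=\max_{\mathbf X}f$ and $R_T=\sum_{t\le T}(f^*-f(x_t))$.

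Fix $m\ge1$ and $\nu>0$. The base kernel is the Matérn kernel on $\mathbb R^m$,
$$k(z)=\int e^{i\xi\cdot z}\,\hat k(\xi)\,d\xi,\qquad \hat k(\xi)\propto(1+|\xi|^2)^{-\nu-m/2},\qquad k(0)=1,$$
with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Constants $c,C,Z_0$ depend only on $(m,\nu)$.

**Assumption 1.** The objective is $f=h\circ q$. The encoder $q$ belongs to a known class $\mathcal Q$ of maps from $\mathbf X$ to $\{u\in\mathbb R^m:|u|\le L\}$, where $L\ge1$. The head is $h=h_0+g$, where $\|h_0\|_{\mathcal H}\le B$ and $g\sim\mathcal{GP}(0,k)$. The pool, $q$ and $h_0$ are fixed before $g$ is drawn. The learner knows $k,L,B$, but not $q,h_0,g$.

**Remark 1.** The case $h_0=0$ is the usual deep-kernel model. A perturbed worst-case head $h_0+\varsigma g$ is also covered: dividing by $\varsigma$ replaces $(B,\sigma,\epsilon)$ by $(B,\sigma,\epsilon)/\varsigma$.

### 3.1 The DUET framework

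**Collision dimension.** For a pair $e=(x,x')$, let $d_q(e)=|q(x)-q(x')|$. The class $\mathcal Q$ has *collision dimension at most $Z$ at scale $w$* if there are no pairs $e_1,\dots,e_Z$ and encoders $q_1,\dots,q_Z\in\mathcal Q$ such that, for every $t$,
$$d_{q_t}(e_t)>Zw\qquad\text{and}\qquad d_{q_t}(e_s)\le w\quad\text{for all }s<t.$$

**The balanced matrix.** Every positive definite $r\times r$ matrix $\Sigma$ has a unique positive diagonal matrix $W$ such that
$$M(\Sigma)=(I+W\Sigma W)^{-1}$$
has all diagonal entries equal to $1/2$ (Appendix A.2). This normalization is akin to Lewis weights (Cohen and Peng, 2015).

Given candidates $x_1,\dots,x_r$ and an encoder $q'$, let $\Sigma_{q'}=[k(q'(x_i)-q'(x_j))]_{ij}+\tau I$. Let $\pi_{q'}$ be the distribution on pairs $i\ne j$ proportional to $M(\Sigma_{q'})_{ij}^2$. It is well defined because $k>0$, so that $\Sigma_{q'}$ is not diagonal.

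**Parameters.** All parameters derive from one integer $Z$. With $\alpha=\min(\nu,1)/2$, set
$$w=Z^{-1-4/\alpha},\qquad r=\lceil Z^{18}(Z^5/w)^m\rceil,\qquad \rho=\frac{w}{Zr},$$
$$\eta=\frac{\rho^\nu}{Z^4r^3},\qquad \ell=\Big(\frac{\eta}{2Z^2}\Big)^{1/\alpha},\qquad \tau=\frac{\ell^{2\nu}}{Z}.$$
These lie between $Z^{-C}$ and $Z^C$, so $\lambda:=\log((r+1)/\tau)=O(\log Z)$.

> **Algorithm 1 (DUET).** Set $\mathcal V=\mathcal Q$. For $t=1,2,\dots$:
>
> 1. Let $\bar d=\max_{q'\in\mathcal V}d_{q'}$, or $0$ if $\mathcal V$ is empty. Scan the pool in a fixed order, keeping each point whose $\bar d$-distance to every kept point exceeds $Zw$. Stop at $r$ points. If fewer than $r$ are found, go to step 6.
> 2. Observe $y_i=f(x_i)+\sqrt\tau\,\zeta_{t,i}$ at the kept points, with $\zeta_t\sim\mathcal N(0,I)$. To do so, average $\lceil\sigma^2/\tau\rceil$ queries and add noise if needed.
> 3. If some pair $i\neq j$ is a *tie*, meaning $|y_i-y_j|\le\eta$, let $e_t$ be the first tie.
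> 4. Otherwise, let $\hat q$ maximize the likelihood of $y$ under $\mathcal N(0,\Sigma_{q'})$ over $q'\in\mathcal Q$, and draw $e_t$ from $\pi_{\hat q}$.
> 5. Remove from $\mathcal V$ every $q'$ with $d_{q'}(e_t)>w$, and begin the next round.
> 6. Average $\lceil\sigma^2Z^3\rceil$ queries at each kept point. For each $x$, output as $\hat f(x)$ the average at a kept point within $\bar d$-distance $Zw$ of $x$. Halt.

### 3.2 Theoretical analysis

Step 3 trusts ties. This is safe only if earlier rounds have not steered the design toward accidental ties. We therefore show that the law of the pair in step 4 barely depends on the head, although $\hat q$ may depend on it strongly. This is a form of replicability (Impagliazzo et al., 2022).

Let $\mathrm{Bh}(\Sigma,\Sigma')=-\log\int\sqrt{pp'}$, where $p,p'$ are the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$.

**Lemma 1 (stability).** If $\tau I\preceq\Sigma,\Sigma'\preceq(r+1)I$ and $\mathrm{Bh}(\Sigma,\Sigma')\le\beta\le r$, then
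$$\|M(\Sigma)-M(\Sigma')\|_F^2\le40\lambda\sqrt{\beta r}.$$

The next lemma shows that the balanced matrix has large off-diagonal mass, almost all of it on collisions.

**Lemma 2 (locality).** Let $Z\ge Z_0$, and let $u_1,\dots,u_r\in\mathbb R^m$ have norm at most $Z$. Suppose $K=[k(u_i-u_j)]\succeq\tau I$, and put $M=M(K+\tau I)$. Then
$$\text{(a)}\quad\sum_{i\ne j}M_{ij}^2\ge r/Z,\qquad\qquad\text{(b)}\quad\sum_{|u_i-u_j|>w}M_{ij}^2\le CrZ^{-6}.$$

**Proposition 1.** Suppose Assumption 1 holds, $Z\ge\max(Z_0,L,B,\sigma,\log|\mathcal Q|)$, and $\mathcal Q$ has collision dimension at most $Z$ at scale $w$. Then DUET completes fewer than $Z$ rounds. With probability at least $1-8Z^{-2}$, every selected pair satisfies $d_q(e_t)\le w$.

**Theorem 1.** Under the conditions of Proposition 1, DUET makes at most $Z^C$ queries. With probability at least $1-1/Z$,
$$\max_{x\in\mathbf X}|\hat f(x)-f(x)|\le1/Z.$$

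In particular, DUET finds a $2/Z$-optimal candidate and approximates every superlevel set. The dimension condition holds for linear encoders, even when they are followed by well-conditioned nonlinear layers.

**Lemma 3.** Let $\mathbf X$ lie in the unit ball of $\mathbb R^D$. Suppose each encoder has the form $\psi(Ax)$, with $\|A\|_{\rm op}\le Z$ and $\psi:\mathbb R^m\to\mathbb R^m$ a $\Lambda$-bi-Lipschitz map. If $Z\ge\max(Z_0,D^2,\Lambda^4)$, the collision dimension at scale $w$ is at most $Z$.

By the *linear setting* we mean Assumption 1 with $\mathbf X$ in the unit ball of $\mathbb R^D$ and $\mathcal Q=\{x\mapsto Ax:\|A\|_{\rm op}\le L\}$. The coordinates of $x$ may be any fixed features, such as a pretrained embedding. Write $\Pi=D(L+B+\sigma)/\delta$.

**Corollary 1.** In the linear setting, for all $\epsilon,\delta\in(0,1)$, DUET applied to a net of $\mathcal Q$ makes at most $C(\Pi/\epsilon)^C$ queries. It achieves $\max_{\mathbf X}|\hat f-f|\le\epsilon$ with probability at least $1-\delta$.

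### 3.3 Refitting on the region of interest

The global stage is needed only to a fixed accuracy, because the ROI is small in latent space. Let $S_\epsilon=\{x:f(x)\ge f^*-\epsilon\}$.

**Lemma 4.** Under Assumption 1, $\mathbb E\min\{1,\operatorname{diam}q(S_\epsilon)\}\le CL\sqrt\epsilon$ for all $\epsilon\in(0,1]$.

For $\nu>2$ and a linear encoder, $f$ is therefore nearly quadratic in $x$ on $S_\epsilon$. We use Corollary 1 once to select an ROI, and then repeatedly fit a quadratic model to the ROI and filter it.

**Theorem 2.** In the linear setting with $\nu>2$, for every $\delta\in(0,1)$ there is an algorithm such that, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
$$R_T\le C\,\Pi^C+C_0\,\sigma D\sqrt{T\log(2NT/\delta)}.$$
Here $C_0$ is an absolute constant.

## 4 Hard Instances

The following instances follow the familiar hidden-cap construction (Dong et al., 2021).

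**Proposition 2.** Let $m=L=1$ and let $D$ be large. There is a pool of $N=\lceil e^{cD}\rceil$ unit vectors with the following property. In each case below, any algorithm making $T$ noise-free queries recommends a point with expected gap at least $c\,(1-(T+1)/N)$, for some $z\in\mathbf X$.

- (a) The encoder is $q(x)=z\cdot x$, and the head is a suitable known $h_0$ with $\|h_0\|_{\mathcal H}=1$ and no random part.
- (b) The encoder is $q(x)=(2z\cdot x-1)_+$, and the head is $g\sim\mathcal{GP}(0,k)$.

By Remark 1 and Corollary 1, adding $\varsigma g$ to the head in (a) reduces the query complexity to a polynomial in $D/\varsigma$. Case (b) has $\log|\mathcal Q|=O(D)$, so small log-cardinality alone does not suffice.

## 5 Conclusion

With a random Matérn head and a fixed latent dimension, a linear encoder can be learned well enough for global optimization on any pool, at polynomial query cost. The Bayesian and worst-case RKHS versions of this problem thus differ exponentially. For $\nu>2$, a coarse deep kernel followed by a local model on the ROI also yields $\sqrt T$ regret, which supports the two-model design of Zhang et al. (2023).

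## Appendix A: Proofs

Throughout, $Z_0$ is large enough that constants and fixed powers of $\log Z$ are smaller than $Z$.

### A.1 Preliminaries

**(F1) Regularity.** Fix a non-integer $\gamma\in(0,\nu)$. Matérn samples are almost surely locally $C^\gamma$ (Da Costa et al., 2023), and $\mathcal H$ embeds in $C^\gamma(\mathbb R^m)$. Apply Fernique's theorem and a union bound over $O(L^m)$ cubes. With probability $1-\delta$, the $C^\gamma$ norm of $h$ on every unit ball centered in $\{|u|\le L\}$ is at most $C_\gamma(B+\sqrt{\log(2L/\delta)})$.

In particular, if $L,B\le Z$, then with probability at least $1-Z^{-2}$,
$$|h(u)-h(u')|\le Z^2|u-u'|^\alpha\qquad\text{whenever }|u|\le L,\ |u-u'|\le1.\tag{1}$$

**(F2) Change of mean.** Let $\mathbb P_0$ be the law with $h_0=0$. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(F)\le e^{B^2/2}\,\mathbb P_0(F)^{1/2}$ for every event $F$.

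**(F3) Interpolation.** Let $0<a\le1$. Suppose points $u_i$ and values $v_i$ satisfy $v_i=v_j$ whenever $|u_i-u_j|<a$. Then some $\chi\in\mathcal H$ has $\chi(u_i)=v_i$ for all $i$ and $\|\chi\|_{\mathcal H}^2\le Ca^{-2\nu}|v|^2$.

To prove this, let $\psi$ equal $v_i$ on the open ball of radius $a/2$ around $u_i$, and zero elsewhere. Let $\chi$ be its convolution with a smooth mollifier of radius $a/2$. The Fourier formula for the norm gives
$$\|\chi\|_{\mathcal H}^2\le Ca^{-2\nu-m}\|\psi\|_2^2\le Ca^{-2\nu}|v|^2.$$

If the points are $a$-separated, this applies to every $v$. Since $|v|^2=\sum_i v_i\chi(u_i)\le\|\chi\|_{\mathcal H}(v^\top Kv)^{1/2}$, we recover the classical bound $K\succeq ca^{2\nu}I$ (Wendland, 2005).

### A.2 Proof of Lemma 1

For $a\in\mathbb R^r$, put $W_a=\operatorname{diag}(e^{a_i/2})$ and $M_a=(I+W_a\Sigma W_a)^{-1}$. Define
$$\Psi(a)=\log\det(I+W_a\Sigma W_a)-\tfrac12\sum_i a_i=\log\sum_{J\subseteq[r]}e^{\sum_{i\in J}a_i}\det\Sigma_{JJ}-\tfrac12\sum_i a_i.$$
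The second expression is strictly convex and coercive. Since $\partial_i\Psi=\frac12-(M_a)_{ii}$, the balancing $W$ exists and is unique.

If $\tau I\preceq\Sigma\preceq(r+1)I$, comparing diagonals in
$$(I+(r+1)W^2)^{-1}\preceq M(\Sigma)\preceq(I+\tau W^2)^{-1}$$
gives
$$(r+1)^{-1}I\preceq W^2\preceq\tau^{-1}I.\tag{2}$$

Now move $a$ along a line with direction $v$. Write $V=\operatorname{diag}(v)$ and $P=I-M_a$. Differentiation gives $\dot M_a=-(M_aVP+PVM_a)/2$ and $\ddot\Psi=\operatorname{tr}(VM_aVP)$. Because $0\preceq M_a,P\preceq I$,
$$\|\dot M_a\|_F^2\le\|M_a^{1/2}VP^{1/2}\|_F^2=\ddot\Psi.\tag{3}$$

Next, $\mathrm{Bh}(\Sigma,\Sigma')=-\frac14\sum_i\log(1-z_i^2)$, where the $z_i$ are the eigenvalues of $(\Sigma+\Sigma')^{-1}(\Sigma-\Sigma')$. Thus $\mathrm{Bh}$ is invariant under a common congruence and under inversion. By data processing, it does not increase when $I$ is added to both arguments.

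Let $a,a'$ balance $\Sigma,\Sigma'$ respectively, and let $M'=M(\Sigma')$. The properties above give $\mathrm{Bh}(M_{a'},M')\le\beta$. The corresponding eigenvalues satisfy $\sum_i z_i^2\le4\beta$, and $M_{a'}+M'\preceq2I$. Hence
$$\|M_{a'}-M'\|_F\le4\sqrt\beta.$$
The diagonal of $M'$ is $1/2$, so also $|\nabla\Psi(a')|\le4\sqrt\beta$. By (2), $|a'-a|\le\lambda\sqrt r$.

Integrate (3) from $a$ to $a'$, using Cauchy–Schwarz and $\nabla\Psi(a)=0$:
$$\|M_a-M_{a'}\|_F^2\le\langle\nabla\Psi(a'),a'-a\rangle\le4\lambda\sqrt{\beta r}.$$
Therefore $\|M_a-M'\|_F^2\le8\lambda\sqrt{\beta r}+32\beta\le40\lambda\sqrt{\beta r}$. ∎

### A.3 Proof of Lemma 2

Let $G=W(K+\tau I)W$, so that $M=(I+G)^{-1}$. Work in $\mathbb C^r$ and define
$$\phi_\xi=W(e^{i\xi\cdot u_j})_{j\le r},\qquad G[\varphi]=\int\varphi(\xi)\,\phi_\xi\phi_\xi^*\,d\xi,\qquad U_\omega=\operatorname{diag}(e^{i\omega\cdot u_j}).$$
By (2), $|\phi_\xi|^2\le e^\lambda$. We have $G[\hat k]=WKW$, so $K\succeq\tau I$ gives $G/2\preceq G[\hat k]\preceq G$. Also,
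$$G[\hat k(\cdot-\omega)]=U_\omega G[\hat k]U_\omega^*.\tag{4}$$

*Low frequencies.* Given $\Omega\ge1$, let $n=\lceil e^2\Omega Z+2\lambda\rceil$. For $|\xi|\le\Omega$ and $|u|\le Z$, the Taylor polynomial of $e^{i\xi\cdot u}$ of degree below $n$ has error at most $(\Omega Z)^n/n!\le e^{-2\lambda}$.

Let $F_\Omega$ be the orthogonal complement of all vectors $W(p(u_j))_j$ with $p$ a polynomial of degree below $n$. Then
$$\operatorname{codim}F_\Omega\le n^m,\qquad |v^*\phi_\xi|^2\le|v|^2/r\quad\text{for }v\in F_\Omega,\ |\xi|\le\Omega.\tag{5}$$

*Proof of (a).* Let $n_0$ count the eigenvalues of $G$ outside $[1/2,2]$. Each gives an eigenvalue of $M$ at distance more than $1/6$ from $1/2$. Therefore
$$\sum_{i\ne j}M_{ij}^2=\|M-I/2\|_F^2\ge n_0/36.$$
We show that $n_0$ is large.

On a subspace of codimension at most $n_0$, the quadratic form of $G[\hat k]$ is at least $|v|^2/4$. By (4), each $G[\hat k(\cdot-\omega)]$ has form at most $2|v|^2$ on a subspace of codimension at most $n_0$.

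Choose $\bar\Omega=e^{O(\lambda)}$ with $e^\lambda\int_{|\xi|>\bar\Omega}\hat k\le1/20$. For $b\ge1$, cover $\{b\le|\xi|\le\bar\Omega\}$ by $O(\lambda)$ annuli $\{\Omega\le|\xi|\le2\Omega\}$ with $\Omega\ge b$. Cover each annulus by $Cb^m$ balls of radius $\Omega/b$. If $\xi$ lies in the annulus and in the ball centered at $\omega$, then $\hat k(\xi)\le Cb^{-2\nu-m}\hat k(\xi-\omega)$. Thus
$$\hat k\le\hat k\,\mathbf 1_{|\xi|\le b}+\hat k\,\mathbf 1_{|\xi|>\bar\Omega}+Cb^{-2\nu-m}\sum_{\omega\in\mathcal N}\hat k(\cdot-\omega),\qquad|\mathcal N|\le C\lambda b^m.$$

Take $b=(C'\lambda)^{1/(2\nu)}$, with $C'$ so large that the total weight of the translates is at most $1/40$. Intersect $F_b$ with the $|\mathcal N|$ subspaces on which the translated forms are at most $2|v|^2$. On this intersection,
$$v^*G[\hat k]v\le(1/r+1/20+1/20)\,|v|^2.$$
The factor is less than $1/4$, so the intersection meets the first subspace only at zero. Consequently,
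$$r\le(|\mathcal N|+1)\,n_0+\operatorname{codim}F_b.$$
Here $|\mathcal N|$ is polylogarithmic in $Z$, and $\operatorname{codim}F_b\le Z^{2m}\le r/2$. This proves (a).

*Proof of (b).* Let $|\omega|\le1/w$ and $\Omega=Z^3/w$. Since $|\nabla\log\hat k(\xi)|\le C/|\xi|$,
$$|\hat k(\xi-\omega)-\hat k(\xi)|\le\theta\,\hat k(\xi)\quad\text{for }|\xi|\ge\Omega,\qquad\text{where }\theta=CZ^{-3}.$$
Write $U=U_\omega$, which commutes with $W$. By (4) and (5), every $v\in F_\Omega$ satisfies
$$|v^*(UGU^*-G)v|\le\theta\,v^*Gv+2|v|^2/r\le\theta\,v^*(I+G)v.$$
Hence $H=M^{1/2}(UGU^*-G)M^{1/2}$ has at most $2\operatorname{codim}F_\Omega$ eigenvalues outside $[-\theta,\theta]$. Now
$$M-UMU^*=M^{1/2}H(I+H)^{-1}M^{1/2}.$$
This matrix has operator norm at most 1, and all but $2\operatorname{codim}F_\Omega$ of its singular values are at most $2\theta$. Since $\operatorname{codim}F_\Omega\le(Z^5/w)^m\le rZ^{-18}$,
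$$2\sum_{i,j}M_{ij}^2\bigl(1-\cos(\omega\cdot(u_i-u_j))\bigr)=\|M-UMU^*\|_F^2\le CrZ^{-6}.$$
Average over $\omega$ uniform in the ball of radius $1/w$. Whenever $|u_i-u_j|>w$, the average of the cosine is at most $1-c$. This proves (b). ∎

### A.4 Proof of Proposition 1 and Theorem 1

By step 1, each selected pair $e_t$ has a witness $q_t$ in the current set $\mathcal V$ with $d_{q_t}(e_t)>Zw$. By step 5, $d_{q_t}(e_s)\le w$ for all $s<t$. The dimension condition therefore allows fewer than $Z$ rounds, however the pairs are selected.

**An ideal run.** We compare DUET with a run that knows $q$ and uses the same $g$ and the same noise vectors $\zeta_t$.

In round $t$, consider the latent codes of all points kept in rounds $1,\dots,t$. Join two codes if their distance is below $\rho$, and call the connected components *clusters*. There are at most $Zr$ codes, so each cluster has diameter at most $Zr\rho=w$.

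The ideal run selects the first tie of the current round whose two points lie in one cluster. If there is none, it draws a pair from $\pi_q$ with independent randomness. Its other steps are those of DUET.

**Event $\mathcal A_1$: the ideal run has no tie between different clusters.** Condition on its auxiliary randomness and on all within-cluster differences $y_i-y_j$ from each round before $t$. These determine its designs through round $t$.

The revealed differences are sequentially chosen affine functionals of the Gaussian element $(g,\zeta)$. The conditional law is therefore the Gaussian law obtained by treating those functionals as fixed.

Take two current points $i,j$ in different clusters. By (F3), some $\chi$ equals 1 on the cluster of $i$, vanishes on the other clusters, and satisfies $\|\chi\|_{\mathcal H}^2\le CZr\rho^{-2\nu}$.

Earlier clusters are contained in current ones. Adding $\chi$ to $g$ thus changes none of the revealed differences, but changes $y_i-y_j$ by 1. Subtract from $y_i-y_j$ any linear combination of the revealed differences. By Cauchy–Schwarz in $\mathcal H$, the result has variance at least $\|\chi\|_{\mathcal H}^{-2}$. So the conditional variance of $y_i-y_j$ is at least $\|\chi\|_{\mathcal H}^{-2}$ as well.

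The conditional probability of a tie is then at most $C\eta\sqrt{Zr}\,\rho^{-\nu}$. Summing over at most $Zr^2$ pairs gives $\mathbb P(\mathcal A_1^c)\le Z^{-2}$.

**Event $\mathcal A_2$: (1) holds and all $\sqrt\tau\,|\zeta_{t,i}|\le\eta/4$.** Since $\sqrt\tau\le\eta/(2Z^2)$, we have $\mathbb P(\mathcal A_2^c)\le2Z^{-2}$.

On $\mathcal A_2$, a round without ties has head values more than $\eta/2$ apart. By (1), its latent codes are $\ell$-separated. Then (F3) gives $K\succeq c\ell^{2\nu}I\succeq\tau I$, so Lemma 2 applies.

**Event $\mathcal A_3$: the likelihood fit is accurate on every possible design.** The design of a round is determined by the earlier index pairs, so it has at most $r^{2Z}$ possible values. For a fixed round, design and $q'$, Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P_0(q'\text{ is at least as likely as }q)\le e^{-\mathrm{Bh}(\Sigma_q,\Sigma_{q'})}.$$
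Let $\mathcal A_3$ be the event that $\mathrm{Bh}(\Sigma_q,\Sigma_{\hat q})\le2Z^2$ for every round and every possible design. By (F2) and a union bound,
$$\mathbb P(\mathcal A_3^c)\le Z\,r^{2Z}e^{Z}\cdot e^{Z^2/2}e^{-Z^2}\le Z^{-2}.$$

**Coupling.** Suppose the two runs have selected the same pairs before round $t$. They then have the same design and observations in round $t$.

If there is a tie, then on $\mathcal A_1$ both runs select the same pair. That pair lies in one cluster, so it is $w$-close.

If there is no tie, then on $\mathcal A_2\cap\mathcal A_3$ Lemmas 1 and 2(a) give
$$\|M(\Sigma_q)-M(\Sigma_{\hat q})\|_F^2\le Z^2\sqrt r,\qquad\|M(\Sigma_q)-I/2\|_F^2\ge r/Z.$$
For nonzero vectors $v,v'$, the distributions proportional to their squared entries are within total variation distance $2|v-v'|/|v|$. Hence
$$\mathrm{TV}(\pi_q,\pi_{\hat q})\le2Z^{3/2}r^{-1/4}\le2Z^{-3}.$$
Draw the ideal pair first, and then draw the real pair from a maximal coupling. By Lemma 2, the ideal pair fails to be $w$-close with probability at most $CZ^{-5}$.

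These two bounds hold conditionally on $g$, the noise and the earlier draws, which together determine $\mathcal A_2$ and $\mathcal A_3$. Summing over rounds, the probability that the runs ever differ or select a pair that is not $w$-close is at most
$$4Z^{-2}+Z(2Z^{-3}+CZ^{-5})\le8Z^{-2}.$$
This proves Proposition 1.

**The estimate.** On the event of Proposition 1, $q$ is never removed from $\mathcal V$. Every candidate is then within latent distance $Zw$ of its assigned point in step 6. By (1), their objective values differ by at most $Z^2(Zw)^\alpha=Z^{-2}$.

All the averages in step 6 have error at most $1/(2Z)$, except with probability $2re^{-Z/8}$. The total error is thus at most $1/Z$, with probability at least $1-1/Z$. The number of queries is at most $Zr\lceil\sigma^2/\tau\rceil+r\lceil\sigma^2Z^3\rceil\le Z^C$. ∎

### A.5 Proof of Lemma 3 and Corollary 1

We use the standard determinant argument. Suppose a forbidden sequence exists, and let $z_t\in\mathbb R^D$ be the difference of the two points of $e_t$. Projecting the matrix of $q_t$ onto a suitable unit direction gives a vector $\theta_t$ with
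$$|\theta_t|\le Z,\qquad\theta_t\cdot z_t>Zw/\Lambda,\qquad|\theta_t\cdot z_s|\le\Lambda w\quad(s<t).$$
Let $V_t=(w/Z)^2I+\sum_{s<t}z_sz_s^\top$. Then $\theta_t^\top V_t\theta_t\le Z\Lambda^2w^2$, so Cauchy–Schwarz gives $z_t^\top V_t^{-1}z_t\ge Z/\Lambda^4\ge1$. The determinant at least doubles at each step, and therefore
$$2^Z\le(1+4Z^3/w^2)^D=e^{O(D\log Z)}.$$
This is false for $Z\ge\max(Z_0,D^2)$, which proves Lemma 3.

For the corollary, add noise if necessary so that $\sigma\ge1$. Take $Z=\lceil\max(Z_0,D^2,L,B,\sigma,2/\epsilon,2/\delta)\rceil$. Run DUET on a $Z^{-C'}$-net of the matrices in operator norm. The net has log-cardinality $O(mDC'\log Z)\le Z$, after increasing $Z_0$. The exponent $C$ in Theorem 1 does not depend on $C'$.

Let $A'$ be the net point nearest to the true matrix, and put $f'(x)=h(A'x)$. Theorem 1 applies to $f'$. On the event (1), $\|f-f'\|_\infty\le\Delta:=Z^{2-\alpha C'}$.

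Given such an $h$, the runs on $f$ and $f'$ have Kullback–Leibler divergence at most $Z^C\Delta^2/2$. Choose $C'$ so that $\Delta\le1/Z$ and, by Pinsker's inequality, their total variation distance is at most $Z^{-2}$. The error on $f$ is then at most $2/Z$ with probability at least $1-2/Z$. ∎

### A.6 Proof of Lemma 4 and Theorem 2

Let $g'$ be an independent copy of $g$, and take maxima over $q(\mathbf X)$ unless indicated. By (F1), $\mu:=\mathbb E\max g\le CL$. For $t>0$, the process $h+tg'$ has the law of $h_0+\sqrt{1+t^2}\,g$. Thus
$$\mathbb E\max h-\epsilon+t\,\mathbb E\max_{q(S_\epsilon)}g'\le\mathbb E\max(h+tg')\le\mathbb E\max h+t^2\mu/2.$$
Taking $t=\sqrt\epsilon$ gives $\mathbb E\max_{q(S_\epsilon)}g'\le CL\sqrt\epsilon$. On the other hand,
$$\mathbb E\max\{g'(u),g'(u')\}=\sqrt{(1-k(u-u'))/\pi}\ge c\min(1,|u-u'|).$$
Conditioning on $h$ and choosing the farthest pair in $q(S_\epsilon)$ proves Lemma 4.

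**The local model is accurate.** Set
$$\kappa=\tfrac12\min(\nu-2,1),\qquad\gamma=\frac{1+\kappa/4}{2+\kappa}<\tfrac12,\qquad\Gamma=C(L+B)/\delta.$$
By (F1), with probability $1-\delta/4$, two bounds hold on the latent ball. First, $|h|\le\Gamma$. Second, the second-order Taylor remainder of $h$ at any distance $a\le1$ is at most $\Gamma a^{2+\kappa}$.

By Lemma 4, Markov's inequality and a geometric sum, with probability $1-\delta/4$,
$$\min\{1,\operatorname{diam}q(S_\epsilon)\}\le\Gamma\epsilon^\gamma\qquad\text{for all }\epsilon\in\{1,\tfrac12,\tfrac14,\dots\}.$$

Quadratic polynomials on $\mathbb R^D$ form a space of dimension $p\le3D^2$. Let $\epsilon_0$ be the largest power of two with $\Gamma^4\epsilon_0^{\kappa/4}\le1/(48\sqrt p)$, and put $\epsilon_j=2^{-j}\epsilon_0$. Then $\Gamma\epsilon_j^\gamma<1$ and $1/\epsilon_0\le C\Pi^C$.

Expand $h$ around the optimal latent code. Since $q$ is linear, $f$ differs on $S_{\epsilon_j}$ from a quadratic polynomial in $x$ by at most
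$$\Gamma(\Gamma\epsilon_j^\gamma)^{2+\kappa}\le\Gamma^4\epsilon_j^{1+\kappa/4}\le\epsilon_j/(48\sqrt p).\tag{6}$$

**The algorithm.** Apply Corollary 1 with accuracy $\epsilon_0/4$ and failure probability $\delta/4$. Let $\hat{\mathbf X}_0=\{\hat f\ge\max\hat f-\epsilon_0/2\}$. This set contains a maximizer and lies in $S_{\epsilon_0}$. The regret of this stage is at most $2\Gamma$ per query, and hence at most $C\Pi^C$ in total.

In phase $j\ge0$, set
$$\iota_j=\log\frac{16N(j+1)^2}{\delta},\qquad n_j=p^2+\frac{512\,\sigma^2p\,\iota_j}{\epsilon_j^2}.$$
By Kiefer and Wolfowitz (1960), there is a distribution $\varpi$ on $\hat{\mathbf X}_j$, with at most $p^2$ support points, whose maximal leverage over $\hat{\mathbf X}_j$ for quadratic features is at most $p$. Query each $x$ exactly $\lceil n_j\varpi(x)\rceil$ times, using at most $2n_j$ queries. Fit a quadratic $\hat f_j$ to these data by least squares, and keep
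$$\hat{\mathbf X}_{j+1}=\Bigl\{x\in\hat{\mathbf X}_j:\hat f_j(x)\ge\max_{\hat{\mathbf X}_j}\hat f_j-\epsilon_j/4\Bigr\}.$$

**The regret.** Suppose $\hat{\mathbf X}_j$ contains a maximizer and lies in $S_{\epsilon_j}$. For $x\in\hat{\mathbf X}_j$, the prediction $\hat f_j(x)=\sum_i a_iy_i$ reproduces quadratics. Its weights satisfy $\sum_i a_i^2\le p/n_j$, and hence $\sum_i|a_i|\le\sqrt{2p}$.

By (6), the bias is at most $(1+\sqrt{2p})\,\epsilon_j/(48\sqrt p)\le\epsilon_j/16$. The noise contributes at most $\epsilon_j/16$ at every point, except with conditional probability $2Ne^{-\iota_j}$. These probabilities sum to at most $\delta/4$. Outside these events, the maximizer survives and $\hat{\mathbf X}_{j+1}\subseteq S_{\epsilon_{j+1}}$.

Every phase begun by time $T$ has $\iota_j\le\iota:=\log(16NT^2/\delta)$. For any $\epsilon_*>0$, the phases with $\epsilon_j\le\epsilon_*$ cost at most $T\epsilon_*$. The others cost at most
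$$\sum_{j:\,\epsilon_j>\epsilon_*}2n_j\epsilon_j\le4p^2+2048\,\sigma^2p\,\iota/\epsilon_*.$$
Taking $\epsilon_*=\sigma\sqrt{p\iota/T}$ proves Theorem 2. ∎

### A.7 Proof of Proposition 2

Choose $N=\lceil e^{cD}\rceil$ unit vectors with pairwise inner products at most $1/2$. Random sign vectors, normalized, have this property with positive probability.

In (a), take a smooth bump $h_0$ of unit RKHS norm that vanishes on $(-\infty,1/2]$ and is positive at 1. In (b), condition on $g$. In both cases, $f$ equals a constant independent of $z$ at every candidate other than $z$.

If $z$ is uniform on the pool, the $T$ queries and the recommendation include $z$ with probability at most $(T+1)/N$. Otherwise the gap is $h_0(1)$ in (a) and $(g(1)-g(0))_+$ in (b). Each has expectation at least $c$. ∎

## Appendix B: Discussions

**Computational cost.** DUET needs exact optimization over $\mathcal Q$ in steps 1 and 4, which may take exponential time. We make no claim about gradient-based kernel training.

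**Limitations and future work.**

- The polynomial degrees are large and grow with $m$. The results establish what is statistically possible, and we report no experiments.
- The guarantees hold with high probability and depend polynomially on $1/\delta$. They concern DUET, not the acquisition function of BALLET.
- The proof uses the polynomial spectral decay of the Matérn kernel. Squared-exponential GP heads remain open, as does $\sqrt T$ regret with polynomial burn-in for $\nu\le2$.
- Small collision dimension is sufficient, and Proposition 2(b) shows that some such condition is needed. We do not have an exact characterization of the learnable encoder classes.
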